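# THE NUMBER OF MONTE CARLO TRIALS NEEDED FOR A JACOBIAN-FREE NEWTON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of Monte Carlo trials for a Newton step when residuals and Jacobian-vector products are simulated with independent Gaussian errors and transposed products are unavailable. The dimension is unrestricted. The Jacobian has singular values in a fixed interval $[1,\kappa]$ and a minimal polynomial of degree at most $m$, so exact GMRES needs at most $m$ products. As $m\to\infty$, reducing the residual of the linear equation by a fixed factor takes $\kappa^{m/2+O(\sqrt m)}$ trials. For normal Jacobians it takes $\exp\big((1+o(1))(\tfrac92 m\log\kappa)^{1/3}\big)$ trials. The lower bounds apply to all adaptive randomized methods, and the upper bounds need only a weak accuracy assumption. For normal Jacobians, Newton-GMRES with a fixed number of trials per product and a bounded number of restarts misses the optimal exponent by a factor of at least $3^{1/3}$.

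**Key words.** JFNK methods, Monte Carlo simulation, GMRES, lower bounds, Green's function

**AMS subject classifications.** 65H10, 65F10, 65C05, 68Q17.

## 1. Introduction.

Let

$$F(u)=0 \tag{1.1}$$

be a system of $N$ equations whose residuals and derivatives are available only through Monte Carlo (MC) simulation. Willert, Chen, and Kelley [20] prove that, given enough trials, an inexact Newton iteration for (1.1) tracks finitely many steps of an error-free iteration with high probability. If the whole Jacobian is simulated, their Theorem 4.1 gives an explicit number of trials. If only Jacobian-vector products are simulated, their Theorem 4.2 assumes that error-free GMRES succeeds in a bounded number of iterations, and it obtains the number of trials from a continuity argument with no modulus. We ask how small that number can be made, either by better analysis or by a different algorithm.

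We grant the assumption on GMRES in a strong form. Fix $\kappa>1$ and put $L=\log\kappa$. Let $\mathcal G_m$ be the set of real square matrices, of any order, with singular values in $[1,\kappa]$ and minimal polynomial of degree at most $m$. Let $\mathcal N_m$ consist of the normal matrices in $\mathcal G_m$. For these matrices exact GMRES terminates within $m$ iterations for every right-hand side.

Consider affine $F$, a fixed $r\in(0,1)$, and the Gaussian simulation of § 3.1. Let $T(\mathcal C)$ be the least number of trials with which a matrix-free method can achieve $\|F(\hat u)\|\le r\|F(0)\|$, with probability at least $1/2$, whenever $F'\in\mathcal C$. We prove that, for large $m$,

$$m^{-2}\kappa^{m/2}\le T(\mathcal G_m)\le e^{C\sqrt m}\,\kappa^{m/2} \tag{1.2}$$

and

$$\log T(\mathcal N_m)=(1+o(1))\left(\tfrac92\,mL\right)^{1/3}. \tag{1.3}$$

With whole Jacobians from the same simulation, a number of trials independent of $m$ and $N$ is enough. The gap between the two theorems of [20] is therefore real. No matrix-free tracking theorem can have a trial count that is independent of $N$ and polynomial in the Krylov dimension, even for normal Jacobians with condition number $1.01$.

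Informally, the cube root arises as follows. A product with error $e^{-\ell}$ costs $e^{2\ell}$ trials and blurs each eigenvalue into a disc of radius $e^{-\ell}$. A lattice of $m$ such discs screens the origin so well that about $\exp\sqrt{mL/\ell}$ iterations are needed. Balancing the two costs gives the constant $27/2$ in place of $9/2$. The smaller constant requires many levels of accuracy within one linear solve.

Earlier work on inexact products [1, 19], perturbed matrices [18], and clustered eigenvalues [2] gives sufficient conditions for GMRES to converge. The closest lower bounds are for exact products. Dereziński, Epperly, and Meyer [8] show that transpose-free methods can need order $N$ products. Chen, Epperly, Mahoney, Meyer, and Urschel [4] find the complexity for normal matrices whose eigenvalues avoid a sector. On our classes, a lower bound for exact products cannot exceed $m$. We use the random rotation argument of that literature [5, 8, 17], but the difficulty here comes from the noise. Screening by small holes is well known in homogenization [16] and in the study of harmonic measure [10, 15]. We need it with sharp constants and, for the upper bound, with arbitrarily placed holes, so we prove the estimates directly.

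We collect deterministic tools in § 2. In § 3 we describe the simulations and reduce any matrix-free method to a polynomial. The lower bounds are in § 4 and the matching algorithms are in § 5.

## 2. Linear Solver Preliminaries.

Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $s_{\min}$ is the smallest singular value. Arithmetic is exact. Integrals over plane sets are with respect to area. The letter $C$ denotes constants independent of $m$, $N$, and the matrix. A *product with $B$ of accuracy $\Delta$* returns, for an input $v$, any vector within $\Delta\|v\|$ of $Bv$.

### 2.1. GMRES with Inexact Products.

The first lemma combines the standard link between Green's functions and Krylov methods [9] with the pseudospectral approach to perturbations in [18]. We use Hörmander's theorem [11, Theorem 4.4.2]: if $\vartheta$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\vartheta}<\infty$, then $\bar\partial w=g$ has a solution with

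$$\int|w|^2e^{-\vartheta}(1+|z|^2)^{-2}\le\int|g|^2e^{-\vartheta}.$$

**Lemma 2.1.** *Let $0<\Delta\le1$ and let $B$ be a complex matrix with $\|B\|\le1/\Delta$. Let $G$ be subharmonic on $\mathbb C$ and harmonic for $|z|<\Delta$, with $G(0)>0$ and $G\le\log^+|z|+O(1)$. Assume that $G$ vanishes on*

$$\Sigma=\{z: s_{\min}(B-z)\le\Delta\}.$$

*There is an absolute constant $C_0$ such that, if $k\ge1+C_0\log(2/\Delta)/G(0)$, then $k$ GMRES iterations for $Bx=y$, started at zero and using products of accuracy $\Delta/(4\sqrt k)$, give $\|Bx-y\|\le\frac25\|y\|$.*

*Proof.* The Arnoldi vectors are orthonormal, so the iteration is exact GMRES for some $\tilde B=B+E$ with $\|E\|\le\Delta/4$ (see [1]). Since $0\notin\Sigma$, we have $\|\tilde B^{-1}\|\le4/(3\Delta)$. The vector $\tilde Bx$ is an orthogonal projection of $y$, and hence $\|Ex\|\le\|y\|/3$. It remains to find a polynomial $p$ of degree at most $k$ with $p(0)\neq0$ and $\|p(\tilde B)\|\le|p(0)|/15$.

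Put $s=k-1$ and write $G=\operatorname{Re}\Phi$ for $|z|<\Delta$, with $\Phi$ holomorphic. Let $\chi$ be a smooth cutoff supported in that disc, equal to one for $|z|\le\Delta/2$, with $|\nabla\chi|\le C/\Delta$. Apply Hörmander's theorem with $\vartheta=2sG$ and $g=e^{s\Phi}\bar\partial\chi/z$. Then $p=\chi e^{s\Phi}-zw$ is entire, $|p(0)|=e^{sG(0)}$, and

$$\int|p|^2e^{-2sG}(1+|z|^2)^{-3}\le C\Delta^{-2}.$$

By the growth of $G$, the function $p$ is a polynomial of degree at most $s+1=k$. Since $\Sigma\subset\{|z|\le2/\Delta\}$, the Cauchy–Schwarz inequality gives $\int_\Sigma|p|\le C\Delta^{-5}$.

Let $\psi$ be $2-2s_{\min}(B-z)/\Delta$ truncated to $[0,1]$. It vanishes off $\Sigma$, equals one near the spectrum of $\tilde B$, and is $2/\Delta$-Lipschitz. The Cauchy–Pompeiu formula gives

$$p(\tilde B)=\frac1\pi\int p(z)\,\bar\partial\psi(z)\,(\tilde B-z)^{-1}.$$

The resolvent has norm at most $4/\Delta$ wherever $\nabla\psi\ne0$. Thus $\|p(\tilde B)\|\le C\Delta^{-7}$, which is at most $|p(0)|/15$ if $C_0$ is large. □

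The next lemma is ordinary iterative refinement.

**Lemma 2.2.** *Let $B$ be nonsingular and $0<\eta<1$. Suppose a solver achieves $\|Bx-y\|\le\|y\|/2$ for every $y$. Then $O(\log(2/\eta))$ calls to it, and as many products of accuracy $\eta/(16\|B^{-1}\|)$, achieve $\|Bx-y\|\le\eta\|y\|$.*

*Proof.* Start at $x_0=0$ and correct $x_j$ by applying the solver to the computed residual. Let $\varrho_j=\|Bx_j-y\|$. If $\varrho_j\le\|y\|$, then $\|x_j\|\le2\|B^{-1}\|\|y\|$, so the computed residual has error at most $\eta\|y\|/8$. Therefore $\varrho_{j+1}\le\varrho_j/2+3\eta\|y\|/16$. By induction $\varrho_j\le\|y\|$ and $\varrho_j\le(2^{-j}+3\eta/8)\|y\|$. □

### 2.2. An Energy Estimate.

We will bound Green's functions from below with the logarithmic estimate used by Moser [12]. The constant one in it matters for (1.3).

**Lemma 2.3.** *Let $W$ be positive, locally Lipschitz, and superharmonic in an open set $\Omega\subset\mathbb C$. If $\psi$ is Lipschitz with compact support in $\Omega$, then*

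$$\int_{\{\psi=1\}}|\nabla\log W|^2\le\int|\nabla\psi|^2.$$

*Proof.* Superharmonicity gives

$$0\le\int\nabla W\cdot\nabla(\psi^2/W)=\int|\nabla\psi|^2-\int|\psi\nabla\log W-\nabla\psi|^2,$$

and $\nabla\psi=0$ almost everywhere on $\{\psi=1\}$. □

## 3. Monte Carlo Approximations and Matrix-Free Methods.

### 3.1. Notation and Accuracy Assumptions.

Let $F(u)=Au-b$ with $b\ne0$, let $u^*=A^{-1}b$, and take $u_0=0$. Write $J_p(v,n)$ for a simulation of $Av$ with $n$ trials. Each call uses fresh randomness. Our upper bounds need only the following consequence of [20, Assumption 3.2].

**Assumption 3.1.** *There is a known constant $c_J$ such that, for all real unit vectors $v$ and all $n\ge1$,*

$$Prob\left(\|J_p(v,n)-Av\|>c_J/\sqrt n\right)\le1/4.$$

Our lower bounds use the *Gaussian simulation*. In each trial $A$ is replaced by $A+\Xi$, where $\Xi$ is a fresh matrix of independent centered Gaussians of variance $1/N$. Averaging $n$ trials gives the product and the residual

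$$Av+\frac{\|v\|}{\sqrt n}\,g\qquad\text{and}\qquad F(u)+\frac{\|u\|}{\sqrt n}\,g, \tag{3.1}$$

where in each call $g$ is a fresh centered Gaussian vector with covariance $I/N$. This simulation is unbiased and satisfies Assumption 3.1 with $c_J=2$. On bounded sets it satisfies the accuracy assumptions of [20], including the one for whole Jacobians, with constants independent of $N$.

A *matrix-free method with $T$ trials* is given $b$ exactly. It makes calls of either kind in (3.1), choosing vectors and trial counts adaptively and perhaps at random. It uses at most $T$ trials in total and returns a vector $\hat u$. Storage and arithmetic are free. We say that it *makes progress* if

$$\|\hat u-u^*\|\le r\|F(0)\|. \tag{3.2}$$

When $\|A^{-1}\|\le1$, both $\|F(\hat u)\|\le r\|F(0)\|$ and $\|\hat u-u^*\|\le r\|u_0-u^*\|$ imply (3.2). So ruling out progress rules out even one step of tracking.

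A residual call is equivalent to a product call. Calls at the zero vector give no information and can be discarded. We rescale the vector $\hat v_i$ in the $i$th call so that $\|\hat v_i\|^2$ equals the number of trials in that call. The call then returns $A\hat v_i+g$, and the matrix $\hat V=[\hat v_1,\hat v_2,\dots]$ satisfies $\|\hat V\|_F^2\le T$.

### 3.2. Reduction to a Polynomial.

Let $A_0$ be a real matrix of order $\mu\le m$ with $\|A_0^{-1}\|\le1$, and let $b_0\in\mathbb R^\mu$ be a unit vector. For $z$ outside the spectrum put

$$R(z)=(A_0-z)^{-1},\qquad\varphi(z)=\|R(z)\|_F/\sqrt\mu.$$

**Lemma 3.1.** *Let $m$ be large, depending only on $r$. Suppose a matrix-free method with $T$ trials makes progress with probability greater than $2e^{-m^2/8}$ on every affine problem whose Jacobian is orthogonally similar to the direct sum of $m^4T$ copies of $A_0$. Then there is a polynomial $f$ such that*

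$$\|f(A_0)b_0-A_0^{-1}b_0\|\le(1+r)/2 \tag{3.3}$$

*and, for all $z$ outside the spectrum,*

$$|f(z)|\le4\,\frac{\|R(z)\|}{\|R(z)b_0\|}\exp\left(\frac{2T}{\varphi(z)^2}\right). \tag{3.4}$$

*The degree of $f$ is at most the largest number of calls the method makes. If the method always has $\|\hat V\|\le\omega$, the exponential in (3.4) can be omitted wherever $\varphi(z)\ge4\omega$.*

*Proof.* We proceed in three steps.

*Step 1: a random problem.* Put $d=m^4T$ and $N=\mu d$. Identify $\mathbb R^N$ with the $\mu\times d$ matrices, on which $A_0$ acts from the left. Let $b=b_0\xi^T$, where $\xi$ is centered Gaussian with covariance $I_d/d$. Let $Q$ be an independent Haar orthogonal matrix of order $N$, and run the method on

$$F(u)=Q^T(A_0Qu-b).$$

Let $g_1,\dots,g_{2T+1}$ be independent centered Gaussians with covariance $I/N$. By rotation invariance we may take the noise in call $i$ to be $Q^Tg_i$. If there are $k\le T$ calls, set $v_i=Q\hat v_i$ for $i\le k$ and $v_{k+1}=x=Q\hat u$. Call $i$ returns $Q^T(A_0v_i+g_i)$.

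As in [5, 17], we expose $Q$ gradually, after fixing $\xi$, $g_1,\dots,g_T$, and the random choices of the method. Just before $v_i$ is exposed, $Q^T$ is known on

$$\mathcal S_i=\operatorname{span}\{b,\ v_j,\ A_0v_j+g_j: j<i\}.$$

Conditionally, it is a uniformly distributed isometry from $\mathcal S_i^\perp$ to $(Q^T\mathcal S_i)^\perp$. Thus the component of $v_i$ in $\mathcal S_i^\perp$ has known length and uniform direction. We may generate it as a multiple of the projection of $g_{T+i}$ on $\mathcal S_i^\perp$. With $\mathcal Y=\operatorname{span}\{g_{T+1},\dots,g_{2T+1}\}$, induction gives scalars $\alpha_i,\alpha_{ij}$ such that

$$v_i\in\alpha_ib+\sum_{j<i}\alpha_{ij}(A_0v_j+g_j)+\mathcal Y,\qquad1\le i\le k+1. \tag{3.5}$$

*Step 2: orthogonal coordinates.* Give $\mathcal H=\mathbb C^\mu\oplus(\mathbb C^{\mu\times\mu})^{2T+1}$ the squared norm $\|a\|^2+\mu^{-1}\sum\|M_j\|_F^2$, and let $A_0$ act on each summand from the left. The map

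$$\Gamma(a,M_1,\dots,M_{2T+1})=a\xi^T+\sum_jM_jg_j=[\,a,\ M_1/\sqrt\mu,\ \dots,\ M_{2T+1}/\sqrt\mu\,]\,Z$$

commutes with $A_0$. Here $Z$ has at most $4mT$ rows, $d$ columns, and independent centered Gaussian entries of variance $1/d$.

For $s\le d$, the singular values of an $s\times d$ standard Gaussian matrix are within $\sqrt s+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [7, Theorem II.13]. Take $t=\sqrt d/(2m)$ and $m\ge16$. Except with probability $2e^{-m^2/8}$, the map $\Gamma$ changes all norms by factors in $[1-1/m,1+1/m]$.

By hypothesis there is an outcome for which this holds and the method makes progress. Fix it, and pull all vectors back to $\mathcal H$ without renaming them. Now $b=(b_0,0,\dots,0)$, and $g_j$ is the identity matrix in the $j$th matrix summand. Relation (3.5) persists. With $V=[v_1,\dots,v_k]$ and $m$ large,

$$\|x-A_0^{-1}b\|\le\frac{1+r}2,\qquad\|x\|\le2,\qquad\|V\|_F^2\le2T,\qquad\|V\|\le2\|\hat V\|.$$

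*Step 3: the polynomial.* Define $f_i(z)=\alpha_i+z\sum_{j<i}\alpha_{ij}f_j(z)$ and $f=f_{k+1}$, so that $\deg f\le k$. By (3.5), the $\mathbb C^\mu$ component of $v_i$ is $f_i(A_0)b_0$. This proves (3.3).

Fix $z$ and write $A_0v_j+g_j=zv_j+[(A_0-z)v_j+g_j]$. Induction in (3.5) shows that $v_i-f_i(z)b$ lies in the complex span of $\mathcal Y$ and the bracketed vectors. Taking $i=k+1$ and applying $R=R(z)$, we find $c\in\mathbb C^k$ and $y$ in the complex span of $\mathcal Y$ with

$$Rx=f(z)Rb+Vc+\sum_{j\le k}c_jRg_j+Ry. \tag{3.6}$$

The vectors $Rb,Rg_1,\dots,Rg_k,Ry$ are mutually orthogonal, and $\|Rg_j\|=\varphi$. Taking the component along $Rb$ gives

$$|f(z)|\,\|Rb_0\|\le\|Rx\|+\|Vc\|. \tag{3.7}$$

Define $\Pi:\mathcal H\to\mathbb C^k$ by $(\Pi w)_j=\langle w,Rg_j\rangle/\varphi^2$. Then $\|\Pi\|\le1/\varphi$, and (3.6) gives $(I+\Pi V)c=\Pi Rx$. The vector $v_i$ has no component in the matrix summands $i,\dots,k$. So $\Pi V$ is strictly triangular, with $\|\Pi V\|_F\le\beta:=\sqrt{2T}/\varphi$.

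We now use the argument behind Carleman's resolvent inequality [3]. The squared singular values of $I+\Pi V$ have product one and sum at most $k+\beta^2$. Applying $t\le e^{t-1}$ to all but the smallest gives $\|(I+\Pi V)^{-1}\|^2\le e^{1+\beta^2}$. Therefore

$$\|Vc\|\le\beta e^{(1+\beta^2)/2}\|Rx\|\le e^{\beta^2}\|Rx\|.$$

With (3.7) and $\|Rx\|\le2\|R\|$, this proves (3.4). If $\varphi\ge4\omega$, then $\|V\|\le\varphi/2$. In that case $\|(I+\Pi V)^{-1}\|\le2$ and $\|Vc\|\le\|Rx\|$, which proves the last assertion. □

## 4. Examples and Lower Bounds.

Throughout this section the simulation is Gaussian, and $\kappa>1$ and $r\in(0,1)$ are fixed. We write $\hat f_j$ for the coefficient of $z^j$ in $f$.

### 4.1. General Jacobians.

**Theorem 4.1.** *Let $m$ be sufficiently large and $1\le T\le\kappa^{m/2}/m^2$. For every matrix-free method with $T$ trials there is an affine problem, with $F'\in\mathcal G_m$ and $N\le m^5T$, on which the method makes progress with probability at most $2e^{-m^2/8}$.*

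*Proof.* Let $\mu=2\lfloor m/2\rfloor$. With indices modulo $\mu$, define

$$A_0e_j=\kappa e_{j+1}\quad(1\le j\le\mu/2),\qquad A_0e_j=e_{j+1}\quad(\mu/2<j\le\mu),$$

and let $b_0=e_1$. The singular values are $1$ and $\kappa$. Also $A_0^\mu=\rho^\mu I$ with $\rho=\sqrt\kappa$, and $A_0^{-1}b_0=e_\mu$. If the theorem fails, Lemma 3.1 supplies a polynomial $f$.

On the circle $|z|=\rho m^{1/\mu}$ we have

$$R(z)=-\frac1{1-(\rho/z)^\mu}\sum_{j=0}^{\mu-1}z^{-j-1}A_0^j.$$

For $0\le j<\mu$ the vectors $A_0^jb_0$ are orthogonal, and $\|A_0^jb_0\|=\|A_0^j\|=\kappa^{\min(j,\mu/2)}$. Hence $\|R\|\le\sqrt m\|Rb_0\|$. The term $j=\mu/2$ alone gives

$$\varphi^2\ge\frac{\|Rb_0\|^2}m\ge\frac{\kappa^{\mu/2}}{4m^2|z|^2}\ge\frac TC.$$

By (3.4), $|f|\le C\sqrt m$ on this circle. The last coordinate of $f(A_0)b_0$ is $\sum_{l\ge1}\hat f_{l\mu-1}\rho^{l\mu}$. Cauchy's estimate bounds it by $C\sqrt m\sum_{l\ge1}m^{-l}=o(1)$. The last coordinate of $A_0^{-1}b_0$ is one, which contradicts (3.3). □

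### 4.2. Normal Jacobians.

We place $q$ eigenvalues on each of $\nu$ circles. Put

$$\nu=\lfloor m^{2/5}\rfloor,\qquad q=\lfloor m/\nu\rfloor,\qquad h=L/\nu,\qquad\sigma=qh.$$

Then $\sigma\sim Lm^{1/5}$ and $\nu\sqrt\sigma\sim\sqrt{mL}$. Let $P$ be the cyclic permutation $e_j\mapsto e_{j+1}$ of order $q$, and set

$$A_0=\operatorname{diag}(P,e^hP,\dots,e^{(\nu-1)h}P),\qquad b_0=(\beta_0e_1,\,e_1/m,\dots,e_1/m), \tag{4.1}$$

where $\beta_0=1-o(1)$ makes $b_0$ a unit vector. Then $A_0\in\mathcal N_m$, and its spectrum is

$$\Lambda=\{z:z^q=e^{j\sigma}\text{ for some }0\le j<\nu\}.$$

A subharmonic function that is small near $\Lambda$ must grow quickly from one circle to the next.

**Lemma 4.2.** *Let $U\ge0$ be continuous and subharmonic on $\mathbb C$, and let $M_j$ be its maximum on $|z|=e^{jh}$. Fix $\epsilon>0$. Suppose that $\ell\ge\epsilon m^{1/3}$, that $1\le i<i+k\le\nu$, and that $U\le M_i/m$ wherever $\operatorname{dist}(z,\Lambda)\le e^{-\ell}$. Then*

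$$M_{i+k}\ge\tfrac12M_i\exp\left((1-o(1))\,k\sqrt{\sigma/\ell}\right),$$

*where $o(1)$ is uniform in $U$, $\ell$, $i$, and $k$.*

*Proof.* We may assume $M_i>0$. The sequence $M_j$ is nondecreasing and convex, by the maximum principle and the three circles theorem. Fix $j$ with $i\le j<\nu$, and put $D=M_{j+1}-2M_j+M_{j-1}\ge0$.

Write $z^q=e^{j\sigma+\zeta}$ with $|\operatorname{Im}\zeta|\le\pi$, and let $x=\operatorname{Re}\zeta$. On the annulus $|x|\le\sigma$ the function

$$H=\log|2\sinh(\zeta/2)|=\tfrac12\log\left(4\sinh^2\frac x2+4\sin^2\frac{\operatorname{Im}\zeta}2\right)$$

is harmonic in $z$, except at the eigenvalues on the middle circle $x=0$. It satisfies $H\le\log2$ on that circle and $H\ge\sigma/2-1$ on the boundary.

On the set $E=\{H\le-\ell\}$ we have $|x|\le e^{-\ell}$ and $|\zeta|\le\frac\pi2e^{-\ell}$. Since $z=\lambda e^{\zeta/q}$ for some $\lambda\in\Lambda$, the points of $E$ are within $e^{-\ell}$ of $\Lambda$ when $m$ is large. So $U\le M_j/m$ on $E$.

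Let $\chi$ be the affine function of $x$ with $\chi(\pm\sigma)=M_{j\pm1}$. It is nonnegative on $[-\sigma,\sigma]$ and $\chi(0)=M_j+D/2$. Hence $\chi\ge(1-e^{-\ell})M_j$ on $E$. For any $\beta>D/(\sigma-4)$, the function

$$\Psi=\chi+\beta(H-\sigma/2+1)$$

is at least $U$ on the boundary of the annulus and is less than $M_j$ on the middle circle.

If $\Psi\ge M_j/m$ held on all of $\partial E$, the maximum principle would give $U\le\Psi$ off $E$. Then $U<M_j$ on the whole middle circle, which is impossible. So at some point of $\partial E$,

$$M_j/m>\Psi\ge(1-e^{-\ell})M_j-\beta(\ell+\sigma).$$

Letting $\beta$ decrease to $D/(\sigma-4)$, we obtain

$$D\ge\gamma M_j,\qquad\gamma=\frac{(\sigma-4)(1-e^{-\ell}-1/m)}{\ell+\sigma}\sim\frac\sigma\ell\to0.$$

Define $\theta>0$ by $2\cosh\theta=2+\gamma$, so that $\theta\sim\sqrt{\sigma/\ell}$. We have shown that $M_{j+1}/M_j\ge2\cosh\theta-M_{j-1}/M_j$. Starting from $M_{i-1}\le M_i$, induction gives

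$$\frac{M_{i+l+1}}{M_{i+l}}\ge\frac{\cosh((l+1)\theta)}{\cosh(l\theta)},\qquad0\le l<k.$$

Therefore $M_{i+k}\ge M_i\cosh(k\theta)$. □

**Theorem 4.3.** *Fix $0<c<(9L/2)^{1/3}$. Let $m$ be sufficiently large and $1\le T\le\exp(cm^{1/3})$. For every matrix-free method with $T$ trials there is an affine problem, with $F'\in\mathcal N_m$ and $N\le m^5T$, on which the method makes progress with probability at most $2e^{-m^2/8}$.*

*Proof.* Suppose not, and let $f$ be the polynomial of Lemma 3.1 for (4.1). The eigenvalues of $A_0$ are simple, and $b_0$ has a component of modulus at least $m^{-3/2}$ along each unit eigenvector. Thus

$$\|R\|\le m^{3/2}\|Rb_0\|,\qquad\varphi(z)^{-2}\le m\operatorname{dist}(z,\Lambda)^2. \tag{4.2}$$

By (3.4), the subharmonic function $U=\log^+(|f|/m^2)$ satisfies

$$U(z)\le2mT\operatorname{dist}(z,\Lambda)^2. \tag{4.3}$$

We claim that

$$M_1\ge1. \tag{4.4}$$

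Otherwise $|f|\le em^2$ on $|z|=e^h$. The $q$th coordinate of $f(A_0)b_0$ is $\beta_0\sum_{l\ge1}\hat f_{lq-1}$, which by Cauchy's estimate is then $O(m^2e^{-\sigma})=o(1)$. The same coordinate of $A_0^{-1}b_0$ is $\beta_0$. This contradicts (3.3).

Choose $c'$ with $c<c'<(9L/2)^{1/3}$, and put $y_j=c'm^{1/3}-\log M_j$ for $1\le j\le\nu$. By (4.3) and (4.4),

$$\tfrac12(c'-c)m^{1/3}\le y_j\le c'm^{1/3}.$$

Within distance $e^{-y_i/2}$ of $\Lambda$, (4.3) gives $U\le2mTe^{-y_i}\le M_i/m$. We may therefore apply Lemma 4.2 with $\ell=y_i/2$ and $k=\lfloor m^{1/5}\rfloor$. The quantity $k\sqrt{2\sigma/y_i}$ has order $m^{2/15}$, so it tends to infinity and is $o(y_i)$. It follows that

$$y_{i+k}\le y_i-(1-o(1))\,k\sqrt{2\sigma/y_i},$$

and hence

$$y_{i+k}^{3/2}\le y_i^{3/2}-(1-o(1))\,\tfrac32k\sqrt{2\sigma}.$$

Sum over $i=1,1+k,1+2k,\dots$ while $i+k\le\nu$. Since $k=o(\nu)$,

$$(c')^{3/2}\sqrt m\ge y_1^{3/2}\ge(1-o(1))\,\tfrac32\nu\sqrt{2\sigma}=(1-o(1))\sqrt{9mL/2}.$$

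This contradicts the choice of $c'$. □

### 4.3. Newton-GMRES with a Fixed Number of Trials.

Algorithm JFNK-MC of [20] computes a step by at most $K_R$ cycles of GMRES($K_L$), with $N^J_{MC}$ trials in every product. Its directions within a cycle are orthogonal, and this leads to a stronger bound.

**Theorem 4.4.** *Fix $K_R$ and $0<c<(27L/2)^{1/3}$. Let $m$ be sufficiently large and $K_LN^J_{MC}\le\exp(cm^{1/3})$. Then there is an affine problem with $F'\in\mathcal N_m$ on which the first step of JFNK-MC from $u_0=0$ makes progress with probability at most $2e^{-m^2/8}$.*

*Proof.* The residual at zero is exact. Allowing one extra product per cycle for the restart, the step makes at most $K_R(K_L+1)$ calls. Their directions split into at most $2K_R$ orthogonal families, so $\|\hat V\|^2\le\omega^2:=2K_RN^J_{MC}$.

Suppose the theorem fails. Define $f$ and $U$ as in the previous proof, so that (4.2) and (4.4) hold. Fix $\epsilon>0$ with $c+\epsilon<(27L/2)^{1/3}$, and set

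$$2\ell=\log N^J_{MC}+\epsilon m^{1/3}.$$

Within $e^{-\ell}$ of $\Lambda$ we have $\varphi\ge4\omega$. Lemma 3.1 then gives $|f|\le m^2$ there, that is, $U=0$.

A polynomial bounded by $m^2$ on the disc $|z-\lambda|\le e^{-\ell}$ is bounded outside it by $m^2(e^\ell|z-\lambda|)^{\deg f}$. So $M_\nu\le(\ell+\log2\kappa)\deg f\le mK_L$. Lemma 4.2 with $i=1$ and $k=\nu-1$ now gives $\log K_L\ge(1-o(1))\sqrt{mL/\ell}$. By the arithmetic-geometric mean inequality,

$$(c+\epsilon)m^{1/3}\ge2\ell+\log K_L\ge(1-o(1))\left(2\ell+\sqrt{mL/\ell}\right)\ge(1-o(1))(27mL/2)^{1/3}.$$

This is a contradiction. □

## 5. Algorithms and Upper Bounds.

In this section the simulation need only satisfy Assumption 3.1. The methods are given $b$, $m$, $\kappa$, $r$, and $c_J$, but not the eigenvalues. Constants may depend on $\kappa$, $r$, and $c_J$.

We first remove the randomness by the majority rule of [13]. For a real unit vector $v$ and $\Delta\le1$, make $16m^2$ calls with $\lceil(3c_J/\Delta)^2\rceil$ trials each. By Hoeffding's inequality, more than half of the outputs are within $\Delta/3$ of $Av$, except with probability $e^{-2m^2}$. In that event some output is within $2\Delta/3$ of more than half of the outputs, and any such output is within $\Delta$ of $Av$. For complex vectors we treat real and imaginary parts separately.

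Thus a product of accuracy $\Delta$ costs $O(m^2\Delta^{-2})$ trials and fails with probability at most $e^{-m^2}$. Our methods use $e^{O(m)}$ products. For large $m$, all of them have the requested accuracy with probability at least $1-e^{-m}$, and we argue on that event.

### 5.1. General Jacobians.

Here GMRES with iterative refinement is enough. The resolvent bound in the proof follows the interpolation approach of [14].

**Theorem 5.1.** *Let Assumption 3.1 hold and let $m$ be sufficiently large. There is a method which, for every $A\in\mathcal G_m$ and every $b$, uses at most $e^{C\sqrt m}\kappa^{m/2}$ trials and achieves $\|A\hat u-b\|\le r\|b\|$ with probability at least $1-e^{-m}$.*

*Proof.* Let $g$ be the Green's function of the annulus $\mathcal A=\{e^{-1/m}<|z|<\kappa e^{1/m}\}$, whose logarithmic width is $L'=L+2/m$. List the roots of the minimal polynomial, with multiplicity, as $\lambda_1,\dots,\lambda_m$, repeating a root if the degree is less than $m$. Put $U(z)=\sum_jg(z,\lambda_j)$ in $\mathcal A$ and $U=0$ elsewhere.

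*Step 1: the resolvent.* We show that

$$\|(A-z)^{-1}\|\le C_1me^{U(z)}. \tag{5.1}$$

This follows from the bounds on the singular values unless $e^{-1/(2m)}\le|z|\le\kappa e^{1/(2m)}$. Take such a $z$, not an eigenvalue.

For a suitable $a\in[0,1)$ there is a holomorphic function $\Theta$ on $\mathcal A$ with $|\Theta(\zeta)|=|\zeta|^ae^{-U(\zeta)}$. The exponent $a$ is chosen to make $\Theta$ single valued. Its zeros are the $\lambda_j$, so $\Theta(A)=0$. Hence the holomorphic function

$$f(\zeta)=\frac{1-\Theta(\zeta)/\Theta(z)}{\zeta-z}$$

satisfies $f(A)=(A-z)^{-1}$. By the maximum principle, $|f|\le Cme^{U(z)}$ on $\mathcal A$.

If $\|A\|\le\kappa$, $\|A^{-1}\|\le1$, and $f$ is holomorphic near $\{1\le|\zeta|\le\kappa\}$, then $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set [6, § 5]. This proves (5.1).

*Step 2: rays on which $U$ is small.* The Green's function of the strip $0<t<\pi$, at two points with transverse coordinates $t,t'$ and longitudinal separation $\theta$, is

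$$\frac12\log\left(1+\frac{2\sin t\sin t'}{\cosh\theta-\cos(t-t')}\right).$$

For each $\theta$ this is largest at $t=t'=\pi/2$. In scaled logarithmic coordinates, $g$ is a sum of translates of this function. Therefore

$$g(z,\lambda)\le g_0(\arg z-\arg\lambda),\qquad g_0(\theta)=g(\sqrt\kappa e^{i\theta},\sqrt\kappa).$$

The circular mean of $g(\cdot,\sqrt\kappa)$ is piecewise linear in $\log|z|$, with slopes $\pm1/2$ and boundary values zero. So $g_0$ has mean $L'/4$. Put $\epsilon=m^{-1/2}$. By Markov's inequality, there is a set of angles of measure at least $\epsilon/C$ for which $U\le(L'/4+\epsilon)m$ on the entire ray from the origin. Call these rays good.

*Step 3: the iteration count.* Let

$$K=\{U\ge(L'/4+3\epsilon)m\},\qquad\Delta=e^{-(L'/4+3\epsilon)m}/(C_1m).$$

By (5.1), $K$ contains $\{z:s_{\min}(A-z)\le\Delta\}$. Let $\Omega$ be the unbounded component of $\mathbb C\setminus K$. It contains the good rays and the disc $|z|<1/2$. Let $G$ be its Green's function with pole at infinity, extended by zero. Since $K\subset\{|z|\le2\kappa\}$, we have $G\ge\log2$ on $|z|=4\kappa$.

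Let $\psi$ be $(L'/4+2\epsilon-U/m)/\epsilon$ truncated to $[0,1]$, multiplied by a fixed compactly supported cutoff equal to one for $|z|\le4\kappa$. The flux of $U$ through almost every positive level set is $2\pi m$. The coarea formula therefore gives $\int|\nabla\psi|^2\le2\pi/\epsilon+C$.

Apply Lemma 2.3 in $\Omega$. Since $\psi=1$ on the good rays up to radius $4\kappa$, one of them satisfies

$$\int_{1/4}^{4\kappa}|\nabla\log G(\rho e^{i\theta})|^2\,\rho\,d\rho\le C/\epsilon^2.$$

By the Cauchy–Schwarz inequality, $\log G$ changes by at most $C/\epsilon$ along this segment. Harnack's inequality in $|z|<1/2$ then gives $G(0)\ge e^{-C\sqrt m}$.

Lemma 2.1 now applies to $B=A$ with $k=\lceil e^{C\sqrt m}\rceil$, for a larger $C$. The solve costs $O(m^2k^2\Delta^{-2})=\kappa^{m/2}e^{O(\sqrt m)}$ trials. Lemma 2.2 improves the factor $2/5$ to $r$. □

### 5.2. Normal Jacobians.

By Theorem 4.4, a single GMRES solve at one accuracy cannot attain (1.3). Instead we solve systems with $A-z_j$ for a chain of shifts $z_j$ leading from outside the spectrum to the origin. Each solver preconditions the next. Accurate products are used only at the outer levels, where few are needed.

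Let $A\in\mathcal N_m$ have spectrum $\Lambda$. Fix $\epsilon\in(0,1)$ and put

$$h=\epsilon^5/72,\qquad\alpha=\epsilon h/64,\qquad J=\lceil L/h\rceil+3,\qquad\delta=m^{-3}.$$

In this subsection constants, including the exponents in $m^{O(1)}$, may also depend on $\epsilon$. Those in $O(\epsilon)$ do not.

Call a point *clear* if its distance from $\Lambda$ is at least $\delta$. For $\ell\ge\epsilon m^{1/3}/2$, remove from the Riemann sphere the closed discs of radius $e^{-\ell}$ about the eigenvalues. Let $\Omega_\ell$ be the remaining component that contains infinity, and let $G_\ell(\cdot,\cdot)$ be its Green's function, extended by zero. The complement of $\Omega_\ell$ lies within $2me^{-\ell}$ of $\Lambda$. For large $m$, then, $\Omega_\ell$ contains the disc of radius $3\delta/4$ about each clear point.

Write $z=e^{t+i\theta}$. Given $t_0\in[L+h,L+2h]$ and $\theta_0$, put $t_j=t_0-jh$ and define arcs and rectangles

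$$I_j=\{t_j\}\times[\theta_0,\theta_0+\alpha],\qquad\mathcal R_j=[t_j,t_{j-1}]\times[\theta_0,\theta_0+\alpha].$$

Note that $t_J\le-h$. Enlarge $\mathcal R_j$ by $\epsilon\alpha$ on every side, and let $m_j$ be the number of points of $\Lambda$ in the enlarged rectangle. Its area in the $(t,\theta)$ coordinates is at most $(1+2\epsilon)^2h\alpha$. Averaging over $t_0$ and $\theta_0$, we can choose them so that $\sum_{j=1}^Jm_j\le(1+2\epsilon)^2m\alpha/(2\pi)$. Equivalently,

$$\sum_{j=1}^Ja_j^2\le(1+2\epsilon)^2mh,\qquad\text{where }a_j=\sqrt{2\pi m_jh/\alpha}. \tag{5.2}$$

**Lemma 5.2.** *Let $m$ be sufficiently large, $1\le j\le J$, and $\ell\ge\epsilon m^{1/3}/2$. Let $X\subset I_{j-1}$ be a set of clear points with angular measure at least $\alpha/3$. Then there is a set $X'\subset I_j$ of clear points, with angular measure at least $\alpha/3$, such that for every $z'\in X'$ some $z\in X$ satisfies*

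$$G_\ell(z',z)\ge m^{-5}\exp\left(-(1+\epsilon)a_j/\sqrt\ell\right).$$

*Proof.* Take a $\delta/8$-net $X_*\subset X$ with $O(m^3)$ points, and put

$$W=\min\Big(1,\sum_{z\in X_*}G_\ell(\cdot,z)\Big),\qquad w=\log W.$$

The function $W$ is positive, locally Lipschitz, and superharmonic in $\Omega_\ell$. Comparison with the Green's function of a disc of radius $\delta/2$ shows that the sum is at least $\log4$ on $X$. So $w=0$ on $X$.

Let $\psi$ be the minimum of the following cutoffs.

- One cutoff equals one on $\mathcal R_j$, vanishes outside its enlargement by $\epsilon\alpha/2$, and has Dirichlet integral $O(1)$.
- For each of the $m_j$ eigenvalues $\lambda$ counted above, a cutoff vanishes for $|z-\lambda|\le3me^{-\ell}$, equals one for $|z-\lambda|\ge\delta$, and is linear in $\log|z-\lambda|$ in between. Its Dirichlet integral is $2\pi/(\ell-O(\log m))$.

Then $\psi$ has compact support in $\Omega_\ell$ and equals one on the set $\mathcal R'$ of clear points of $\mathcal R_j$. Lemma 2.3 and conformal invariance give

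$$\mathcal E:=\int_{\mathcal R'}|\nabla w|^2\,dt\,d\theta\le(1+o(1))\frac{2\pi m_j}\ell+O(1), \tag{5.3}$$

where gradients are now taken in $(t,\theta)$.

Let $s=(1+\epsilon)a_j/\sqrt\ell+\log m$, and let $Y$ be the set of clear points of $I_j$ at which $w<-s$. Suppose $Y$ has measure at least $\alpha/3$. Choose three independent uniform angles: $\theta_1$ from $X$, $\theta_2$ from $[\theta_0,\theta_0+\alpha]$, and $\theta_3$ from $Y$. Cross $\mathcal R_j$ from $I_{j-1}$ to $I_j$ along a graph $\theta(t)$. It moves linearly from $\theta_1$ to $\theta_2$ during the first $t$-interval of length $\alpha$, stays at $\theta_2$, and moves linearly to $\theta_3$ during the last such interval.

The slope of this path is at most one in modulus. For fixed $t$, the density of $\theta(t)$ is $1/\alpha$ in the middle part. In the end parts it is at most $\min\{3/((1-p)\alpha),\,1/(p\alpha)\}\le4/\alpha$, where $p$ is the weight of $\theta_2$. So the path passes within $\delta$ of a given eigenvalue with probability $O(\delta)$. It therefore stays in $\mathcal R'$ with probability $1-o(1)$, and when it does, the integral of $|\nabla w|$ along it is at least $s$.

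The expected arclength of the path per unit area is at most $1/\alpha$ in the middle part and $4\sqrt2/\alpha$ in the two end squares. The integral of the square of this density is at most $h/\alpha+64=(1+\epsilon)h/\alpha$. Taking expectations, and using the Cauchy–Schwarz inequality and (5.3), we get

$$(1-o(1))\,s\le\sqrt{(1+\epsilon)\mathcal Eh/\alpha}\le(1+o(1))\sqrt{1+\epsilon}\;a_j/\sqrt\ell+O(1).$$

This contradicts the definition of $s$.

So $Y$ has measure less than $\alpha/3$. The points of $I_j$ that are not clear have measure $o(1)$. Let $X'$ consist of the clear points outside $Y$. At each of them $W\ge e^{-s}$, so one of the $O(m^3)$ terms in the sum is at least $e^{-s}/m^4$. □

**Theorem 5.3.** *Let Assumption 3.1 hold, fix $c>(9L/2)^{1/3}$, and let $m$ be sufficiently large. There is a method which, for every $A\in\mathcal N_m$ and every $b$, uses at most $\exp(cm^{1/3})$ trials and achieves $\|A\hat u-b\|\le r\|b\|$ with probability at least $1-e^{-m}$.*

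*Proof.* We first build a solver whose parameters depend on $\Lambda$, and then remove that dependence.

*Step 1: the accuracies.* Put $a_{J+1}=0$ and $\tau_0=\epsilon m^{1/3}$. For $1\le j\le J+1$ define

$$\ell_j=\tau_{j-1}/2,\qquad s_j=(1+\epsilon)a_j/\sqrt{\ell_j},\qquad\tau_j=\tau_{j-1}+s_j.$$

By (5.2), $a_j\le3\sqrt{mh}$, and the choice of $h$ gives $s_j\le\epsilon^2m^{1/3}\le\epsilon\tau_{j-1}$. Hence

$$\tau_j^{3/2}-\tau_{j-1}^{3/2}\le\tfrac32\tau_j^{1/2}s_j\le\tfrac3{\sqrt2}(1+\epsilon)^{3/2}a_j.$$

Also $\sum a_j\le(1+2\epsilon)\sqrt{mhJ}$ by (5.2), and $hJ\le L+4h$. Summing over $j$ gives

$$\tau_{J+1}\le(1+O(\epsilon))(9mL/2)^{1/3}. \tag{5.4}$$

*Step 2: the shifts.* Every point of $I_0$ is clear. Starting with $X=I_0$, apply Lemma 5.2 with $\ell=\ell_j$ for $j=1,\dots,J$. Tracing back from a point of the last set gives clear points $z_j\in I_j$ with

$$G_{\ell_j}(z_j,z_{j-1})\ge m^{-5}e^{-s_j}.$$

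Put $z_{J+1}=0$. The same bound holds for $j=J+1$, because $\Omega_{\ell_{J+1}}$ contains the disc $|z|<e^{-h/2}$ and $|z_J|\le e^{-h}$.

The shifts are bounded, and consecutive ones are separated by a positive constant. Round each to the nearest point of the grid $(\delta/8)(\mathbb Z+i\mathbb Z)$. By Harnack's inequality in each variable, and by normality, the rounded shifts satisfy

$$G_{\ell_j}(z_j,z_{j-1})\ge m^{-6}e^{-s_j},\qquad\|(A-z_j)^{-1}\|\le2m^3. \tag{5.5}$$

*Step 3: the solvers.* We construct solvers $S_j$ that halve the residual of $(A-z_j)x=y$ for any $y$, using at most $T_j$ trials. Since $|z_0|\ge\kappa e^{h/2}$, a truncated Neumann series with $O(1)$ products of constant accuracy serves as $S_0$. So $T_0=O(m^2)$.

For $j\ge1$, let

$$B_j=(A-z_j)(A-z_{j-1})^{-1}=I+(z_{j-1}-z_j)(A-z_{j-1})^{-1},$$

and set $\Delta_j=e^{-\ell_j}/m$ and $k_j=\lceil m^7e^{s_j}\rceil$. The solver is as follows.

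> **Solver $S_j(y)$**
>
> 1. Take $k_j$ GMRES iterations for $B_jx'=y$, with products of accuracy $\Delta_j/(4\sqrt{k_j})$.
> 2. Return $(A-z_{j-1})^{-1}x'$, computed with the same accuracy.
>
> Every application of $(A-z_{j-1})^{-1}$ is made with $S_{j-1}$ and Lemma 2.2.

We check the hypotheses of Lemma 2.1. The matrix $B_j$ is normal, and both $\|B_j\|$ and $\|B_j^{-1}\|$ are $O(m^3)$. Its eigenvalues are $\mathcal M(\lambda)$, where $\mathcal M(z)=(z-z_j)/(z-z_{j-1})$. For $z,z'$ in a bounded set,

$$|\mathcal M(z)-\mathcal M(z')|=\frac{|z_j-z_{j-1}|\,|z-z'|}{|z-z_{j-1}|\,|z'-z_{j-1}|}\ge\frac{|z-z'|}C.$$

Thus the image of the disc of radius $e^{-\ell_j}$ about $\lambda$ contains the disc of radius $\Delta_j$ about $\mathcal M(\lambda)$. Likewise the image of the disc of radius $\delta/2$ about $z_j$ contains the disc of radius $\Delta_j$ about zero. So

$$G(\zeta)=G_{\ell_j}(\mathcal M^{-1}(\zeta),z_{j-1})$$

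has the required properties, and (5.5) shows that $k_j$ is large enough.

Line 1 therefore gives $\|B_jx'-y\|\le\frac25\|y\|$, with $\|x'\|=O(m^3)\|y\|$. The error in line 2 adds $o(1)\|y\|$ to the residual. So $S_j$ halves the residual.

By Lemma 2.2 and (5.5), one application of $(A-z_{j-1})^{-1}$ takes $O(m)$ calls to $S_{j-1}$ and $O(m)$ products with $A$ of accuracy $m^{-O(1)}\Delta_j/\sqrt{k_j}$. Each such product costs $m^{O(1)}e^{2\ell_j+s_j}$ trials. Therefore

$$T_j\le m^{O(1)}e^{s_j}\left(T_{j-1}+e^{\tau_{j-1}+s_j}\right).$$

Since $s_j\le\epsilon m^{1/3}$ and $J$ does not depend on $m$, induction gives

$$T_j\le m^{O(1)}\exp(\tau_j+\epsilon m^{1/3}). \tag{5.6}$$

Apply Lemma 2.2 to $S_{J+1}$ with $\eta=r/4$, and take the real part of the result. This produces a real vector with residual at most $r\|b\|/4$.

*Step 4: unknown eigenvalues.* The solver depends on $A$ only through the grid points $z_0,\dots,z_J$ and the integers $m_1,\dots,m_J\in[0,m]$. There are $m^{O(1)}$ possible lists. Run the solver for each list, abandoning any run that would exceed the number of trials allowed by (5.4) and (5.6).

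Accept an output $\hat u$ if $\|\hat u\|\le2\|b\|$ and its residual, computed with a product of accuracy $r/8$, is at most $r\|b\|/2$. The output for the correct list is accepted. Every accepted output has true residual at most $3r\|b\|/4$. The total number of trials is at most

$$m^{O(1)}\exp\left((1+O(\epsilon))(9mL/2)^{1/3}\right),$$

which is less than $\exp(cm^{1/3})$ when $\epsilon$ is small and $m$ is large. □

Theorems 4.1 and 5.1 prove (1.2). Theorems 4.3 and 5.3 prove (1.3).

### 5.3. Tracking.

The upper bounds carry over to nonlinear problems. Suppose $F$ satisfies the standard assumptions of [20], and that $F'(u)$ belongs to $\mathcal G_m$, or to $\mathcal N_m$, throughout the ball of local convergence used there. At the iterate $u_n$, apply Theorem 5.1 or 5.3 with $A=F'(u_n)$, with $-b$ the simulated residual, and with a fixed $r$ below the forcing bound of [20, Corollary 2.3].

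The resulting step satisfies the inexact Newton condition for the exact Jacobian, so that corollary applies with no Jacobian error. Tracking $K$ steps then costs $K$ times the number of trials in our theorem, plus the trials for residuals prescribed in [20]. The linear solves add at most $Ke^{-m}$ to the failure probability.

## 6. Conclusions.

Fast convergence of error-free GMRES does not make a Jacobian-free Newton step cheap in MC trials. Take a fixed $\kappa>1$, unrestricted dimension, and Jacobians whose minimal polynomial has degree at most $m$. Under the Gaussian simulation, the best possible count is $\kappa^{m/2+O(\sqrt m)}$ in general and $\exp\big((1+o(1))(\frac92m\log\kappa)^{1/3}\big)$ in the normal case. In the normal case, varying the accuracy inside the linear solve gives a strictly smaller exponent than GMRES with a fixed number of trials per product and boundedly many restarts.

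These results are asymptotic and worst-case. The hard problems have large dimension and eigenvalues that surround the origin, and we make no claim that the transport problem of [20] is of this kind. They do show that a dimension-independent tracking theorem with a trial count polynomial in the Krylov dimension must assume more than conditioning, normality, and the error-free iteration count.

## REFERENCES

[1] P. N. Brown, *A local convergence theory for combined inexact-Newton/finite-difference projection methods*, SIAM J. Numer. Anal., 24 (1987), pp. 407–434.

[2] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[3] T. Carleman, *Zur Theorie der linearen Integralgleichungen*, Math. Z., 9 (1921), pp. 196–217.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

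[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024), article 29.

[6] M. Crouzeix and A. Greenbaum, *Spectral sets: numerical range and beyond*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1087–1101.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[9] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[10] A. Glücksam, *Harmonic measure of the outer boundary of colander sets*, arXiv:1912.00247, 2019.

[11] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990.

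[12] J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math., 14 (1961), pp. 577–591.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] N. K. Nikolski, *Condition numbers of large matrices, and analytic capacities*, St. Petersburg Math. J., 17 (2006), pp. 641–682.

[15] J. Ortega-Cerdà and K. Seip, *Harmonic measure and uniform densities*, Indiana Univ. Math. J., 53 (2004), pp. 905–923.

[16] J. Rauch and M. Taylor, *Potential and scattering theory on wildly perturbed domains*, J. Funct. Anal., 18 (1975), pp. 27–59.

[17] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[18] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

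[19] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[20] J. Willert, X. Chen, and C. T. Kelley, *Newton's method for Monte Carlo-based residuals*, SIAM J. Numer. Anal., 53 (2015), pp. 1738–1757.
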